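\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\ii}{\mathrm i}
\newcommand{\tF}{\widetilde F}
\newcommand{\bs}{\bar\sigma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tri}{tri}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}

\title{Derivative-Free Sequential Quadratic Programming with Corrupted Evaluations: Minimax Rates and the Necessity of Adaptive Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
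\maketitle

\begin{abstract}
We study equality-constrained stochastic optimization when only function values are available and a pair of objective evaluations may be arbitrarily wrong with probability $\epsilon<1/2$. The errors may affect whole samples, isolated evaluations, or regions of the domain, and they need not be bounded or continuous. We give a derivative-free sequential quadratic programming method that evaluates each sample at no more than $2k$ points, where $k=1$ is allowed. For $\epsilon$ bounded away from $1/2$, it reduces the KKT residual of a nonconvex problem to $O(\sigma\sqrt\epsilon)$, where $\sigma^2$ bounds the gradient variance in every direction. This level is dimension-free and cannot be improved even with full gradients. On well-conditioned problems with $D$ degrees of freedom, the error after $n$ samples is of order $\sigma\sqrt\epsilon+\sigma D/\sqrt{kn}$, up to logarithms in the second term, and we prove a matching lower bound. Thus robustness costs essentially no extra samples, however few evaluations are spent on each. The method learns its perturbation directions from the data, and we show that this is necessary. Every method with a bounded number of data-independent directions per sample, including those based on simultaneous perturbation, needs $\exp(\Omega(\sqrt D))$ samples to reach error $O(\sigma\sqrt\epsilon)$.
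\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{prob}
\min_{x\in\R^d}\ f(x)=\E[F(x;\xi)]\qquad\text{s.t.}\quad c(x)=0,
\end{equation}
where $c:\R^d\to\R^m$ is deterministic, $m<d$, and neither $F$ nor $c$ can be differentiated by the user. We write $D=d-m$ for the number of degrees of freedom.

Stochastic sequential quadratic programming (SQP) solves \eqref{prob} without projections \cite{BCRZ}. Na \cite{Na} gave a derivative-free version, DF-SSQP, which estimates derivatives by simultaneous perturbation \cite{Spall} along i.i.d.\ random directions. It spends a dimension-independent number of evaluations on each sample. Its iterates are asymptotically normal, with a covariance that exceeds the gradient-based optimum by an amount linear in the dimension. Ye and Na \cite{YeNa} added sketching and iterate averaging. A dimension factor in the variance cannot be avoided with two evaluations per sample \cite{DJWW}.

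We ask whether this factor is the whole statistical price of looking at each sample so briefly. The results above require bounded gradient noise or bounded moments. Black boxes also make gross errors: a solver fails to converge, or a data record is wrong. The literature on noisy optimization \cite{BBN,OBN} allows adversarial errors, but only small ones. With full sample gradients, gross errors are well understood. If an $\epsilon$-fraction of the samples is corrupted and $\Cov(\nabla F)\preceq\sigma^2I$, spectral filtering attains the dimension-free error $O(\sigma\sqrt\epsilon)$; see \cite{DKKLMS,LRV,DHL,DKPP} for mean estimation and \cite{Sever,PSBR} for optimization. These filters inspect each gradient to decide whether it is an outlier. A single difference quotient does not permit this, and a corrupted function need not have a gradient at all.

Several derivative-free methods address related difficulties. Clipping of directional derivatives handles heavy tails \cite{EB}, and robust estimators have been used in model-based methods \cite{LR}. Robust regression recovers a gradient from a number of evaluations that grows with $d$ \cite{Chor}. Robust aggregation of random projections \cite{EBB} controls the error through the total dispersion of the honest gradients, which can be $D\sigma^2$ in our normalization. We are not aware of earlier work that determines the minimax rate under gross errors.

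We prove three results. They allow any $\epsilon<1/2$, and in this overview $\epsilon$ is bounded away from $1/2$. First, for any $1\le k\le D$ and any $\rho\ge C\sigma\sqrt\epsilon$, our method finds a point with KKT residual $O(\rho)$. Each iteration uses $\widetilde O(D+D^2\sigma^2/(k\rho^2))$ samples, with at most $2k$ evaluations per sample (Theorems \ref{thm:grad} and \ref{thm:global}). The corrupted black box can be any measurable function. Second, on well-conditioned problems and for $n\ge\widetilde\Omega(D)$, the minimax error is
\begin{equation}\label{rate}
\Theta(\sigma\sqrt\epsilon)+\widetilde\Theta\Big(\frac{\sigma D}{\sqrt{kn}}\Big)
\end{equation}
(Theorem \ref{thm:minimax}). The factor $D/k$ in the sample size is therefore the entire price, up to logarithms. Third, every method that takes differences along $k$ data-independent directions per sample has worst-case error at least of order
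\begin{equation}\label{Xi}
\sigma\max\big\{\epsilon\,\Xi_n,\sqrt{\epsilon\,\Xi_n}\big\},\qquad \Xi_n=\sqrt{\frac{D}{(k+\log n)\log n}},
\end{equation}
whenever $\Xi_n\ge1$ (Theorem \ref{thm:fixed}). This covers DF-SSQP with any form of clipping, momentum or post-processing. For such methods the price is exponential.

The upper bound rests on two ideas. The first is to randomize the base point of a finite difference and pass the quotient through a complex exponential. The expected result is the Fourier transform of a \emph{positive} measure, whatever the black box does. This measure takes the place of the distribution of sample gradients. The second is to filter this measure without ever drawing a point from it. Gaussian weights on the measure correspond to Gaussian perturbation directions, and we learn their covariance by a noisy power iteration. Filtering at every step of that iteration keeps clipped matrix--vector products nearly exact, which yields the optimal sample size.

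Several ingredients have precedents. Random base points are used in self-correction \cite{BLR}, and autocorrelations are used to estimate Fourier weights in \cite{KM}. Our measure is a continuous analogue of the output distribution of Jordan's quantum gradient algorithm \cite{Jordan}, although our method is classical. Gaussian damping of outliers appears in \cite{LRV}, filters with polylogarithmically many rounds in \cite{DHL,DKPP}, and characteristic functions for robust means in \cite{Bahmani}. These four papers observe full data vectors. Our batching step is the usual median-of-means device.

\subsection{Notation}

The symbol $\|\cdot\|$ stands for the Euclidean or operator norm, $\langle A,B\rangle=\tr(A^TB)$, and $A^+$ is the pseudoinverse. We set $G=\nabla c$, $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$ and $\res(x)=\min_\lambda\|\nabla_x\mathcal L(x,\lambda)\|$. The letter $C$ denotes a universal constant that may change between lines. A tilde on $O$, $\Omega$ or $\Theta$ hides logarithmic factors.

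\subsection{Structure of the paper}

Section \ref{sec:alg} describes the method and Section \ref{sec:global} gives its guarantees. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\section{Robust Derivative-Free Sequential Quadratic Programming}\label{sec:alg}

The samples $\xi$ are i.i.d.\ and hidden from the user. Evaluating a sample at a point $y$ returns $\tF(y;\xi,\upsilon)$. Here $\tF$ is an unknown measurable real function, and $\upsilon$ is an independent random variable drawn afresh at each evaluation. The sample $\xi$ may include randomness that only $\tF$ uses. Evaluations of $c$ are exact.

\subsection{Gradient information via phases}

A \emph{batch} consists of $B$ fresh samples. Let $\tF_B(y)$ be the average of their evaluations at $y$, and let $F_B(y)$ be the average of their uncorrupted values. Fix a point $x$ and two lengths $s,b>0$. Given $u\in\R^d$, we draw $y\sim\N(x,s^2I)$ and compute
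\begin{equation}\label{chi}
\chi(u)=\exp\Big(-\frac{b^2\|u\|^2}{8s^2}+\ii\,\frac{\tF_B(y+bu/2)-\tF_B(y-bu/2)}{b}\Big).
\end{equation}
One batch serves $k$ vectors $u$, with independent base points $y$. Lemma \ref{lem:phase} shows that this is an oracle of the following kind.

\begin{definition}
A \emph{phase oracle} for a measure $Q$ draws, at each call, a fresh random nonnegative measure $Q_\xi$ of mass at most one, with $\E Q_\xi=Q$. Given $u_1,\dots,u_k$, it returns numbers $\chi(u_1),\dots,\chi(u_k)$ in the complex unit disc. They are conditionally independent given $\xi$, and $\E[\chi(u)\mid\xi]=\int e^{\ii u^Tp}\,Q_\xi(dp)$.
\end{definition}

Let $Q$ be a measure on $\R^D$ with a phase oracle, where $k\le D$. For $\alpha\in(0,1]$, $\delta\in(0,1/2)$ and a sufficiently large universal constant $C_0$, put
\begin{equation}\label{par1}
\begin{gathered}
\ell=\Big\lceil C_0\log\frac{2D}{\alpha\delta}\Big\rceil,\quad q=\lceil\log_2(2D)\rceil,\quad T=q\Big\lceil\log_2\frac2{\alpha^2}\Big\rceil,\quad \eta=\frac1{8T},\\
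\tau=\frac{23\,\ell}{\sqrt\eta},\quad N=\Big\lceil C_0\ell^7D\Big(1+\frac1{\alpha^2k}\Big)\Big\rceil,\quad K=1300.
\end{gathered}
\end{equation}
For $A\succeq\alpha^2I$, let $w_A(p)=\exp(-p^TAp/2)$. With the triangle wave $\tri(t)=\arcsin(\sin t)$, define
\[
M(A)=\int w_A\,dQ,\qquad H(A)=\int pp^Tw_A\,dQ,\qquad P(A,v)=\int p\;\tau\tri\Big(\frac{v^Tp}{\tau}\Big)w_A\,dQ.
\]
Since $\tri(t)=t$ for $|t|\le1$, the vector $P(A,v)$ is a clipped version of $H(A)v$.

\smallskip\noindent$\bullet$ \textbf{Mass estimate.} Let $\widehat M(A)$ be the average of $\re\chi(u)$ over $\lceil8\ell/\eta^2\rceil$ calls, with one independent $u\sim\N(0,A)$ per call.

\smallskip\noindent$\bullet$ \textbf{Product estimate.} Draw independently $z\sim\N(0,I)$, $z'\sim\N(0,A-\alpha^2I)$, and $J\in\{1,-3,5,-7,\dots\}$ with $\PP(J=j)=8/(\pi j)^2$. Let $\widehat P(A,v)$ be the average of
\begin{equation}\label{Phat}
-\frac{\pi\tau}{2\alpha}\,z\,\re\chi\big(\alpha z+z'+Jv/\tau\big)
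\end{equation}
over $N$ calls, with $k$ independent draws of $(z,z',J)$ per call.

\subsection{Algorithm design}

The method has three layers. Algorithm \ref{alg:dir} increases $A$ by a matrix of low rank and small trace until $H(A)$ is bounded. It returns the directions that it used. Every estimate in it is computed from fresh calls.

\begin{algorithm}[ht]
\caption{Learning directions}\label{alg:dir}
\begin{algorithmic}[1]
\State \textbf{Input:} a phase oracle on $\R^D$, $\alpha$, $\delta$. Set $A=\alpha^2I$ and $\Lambda=\alpha^{-2}$.
\While{$\Lambda\ge16K$} \Comment{one epoch}
\State Set $\kappa=\sqrt{2K\Lambda}$.
\For{$j=1,\dots,q$} \Comment{one step}
\State Generate $16\ell$ independent copies (\emph{probes}) of $v_j$, each from scratch, by
\Statex \hspace{5em}$v_1=g_1,\quad v_{i+1}=\widehat P(A_i,v_i)/\kappa+g_{i+1}\ \ (i<j),\quad g_i\overset{\text{iid}}\sim\N(0,I/(2D))$.
\State Let $V_j$ be the average of $v_jv_j^T$ over these probes.
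\Repeat
\State $A\gets A+\eta V_j$ \Comment{one increment}
\Until{$\widehat M(A-\eta V_j)-\widehat M(A)\le9\eta$}
\State Set $A_j=A$.
\EndFor
\State $\Lambda\gets\Lambda/2$.
\EndWhile
\State \textbf{Output:} the set $\mathcal V$ of all nonzero probes, normalized to unit length.
\Statex If more than $2T$ increments are requested in total, abort and output $\mathcal V=\emptyset$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:grad} estimates $Z^T\nabla f(x)$, where $Z\in\R^{d\times D}$ has orthonormal columns and $\|\nabla f(x)\|\le\Upsilon$. It keeps an estimate $\theta$ and corrects it by medians along the learned directions. If $\theta$ is far from the truth, the uncorrupted part of the measure has a large second moment about $\theta$. Algorithm \ref{alg:dir} must then suppress that part, and it can do so only by finding a direction correlated with the error. For a target accuracy $\rho$, the parameters are
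\begin{equation}\label{par2}
\begin{gathered}
\zeta=\min\{1/2,\,1-2\epsilon\},\quad c_1=\frac{\zeta}{20000},\quad c_2=\frac{\zeta c_1}{30},\quad B=\Big\lceil\frac{\sigma^2}{c_2^2\rho^2}\Big\rceil,\\
\bs=\frac{\sigma}{\sqrt B},\quad b=s\bs,\quad \alpha=\min\Big\{c_1,\frac{c_2\rho}{\bs\sqrt D}\Big\}.
\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{Robust reduced gradient}\label{alg:grad}
\begin{algorithmic}[1]
\State \textbf{Input:} $x$, $Z$, $\rho$, $\delta$. Set $\theta=0$, $R=\Upsilon$, $\delta'=\delta/\big(2\lceil4/c_1^2\rceil\lceil\log_2(2\Upsilon/\rho)\rceil\big)$.
\While{$R>\rho$}
\State Set $W=c_1R$.
\For{$\lceil4/c_1^2\rceil$ rounds}
\State Get $\mathcal V$ from Algorithm \ref{alg:dir} with $\alpha$, $\delta'$ and the oracle $u\mapsto e^{-\ii u^T\theta/W}\chi(Zu/W)$.
\State For each $v\in\mathcal V$, let $m_v$ be the median, over $\lceil8\ell/\zeta^2\rceil$ independent batches, of
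\Statex \hspace{5em}$\big\{\tF_B(y+sZv/2)-\tF_B(y-sZv/2)\big\}/s$, with a fresh $y\sim\N(x,s^2I)$ each time.
\State If some $v\in\mathcal V$ has $|m_v-v^T\theta|\ge3W/4$, pick one and set $\theta\gets\theta+(m_v-v^T\theta)v$.
\EndFor
\State $R\gets R/2$.
\EndWhile
\State \textbf{Output:} $\theta$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:sqp} is an SQP iteration with a relaxed linearized constraint. With the constants of Assumption \ref{ass:smooth} below, it uses
\[
\nu=12\Upsilon/\gamma,\qquad L=L_f+\nu L_c,\qquad \bar c=\gamma\Upsilon/L.
\]
Its steps decrease the merit function $\phi=f+\nu\|c\|$, which it never evaluates.

\begin{algorithm}[ht]
\caption{Robust derivative-free SQP}\label{alg:sqp}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$, $\rho$, $\delta$.
\For{$t=0,1,\dots$}
\State Compute the forward-difference Jacobian $\widehat G_t$ of $c$ at $x_t$, with spacing $\rho/(L\sqrt d)$.
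\State Let $Z_t$ and $Y_t$ be orthonormal bases of $\ker\widehat G_t$ and of its orthogonal complement.
\State Get $\theta_t$ from Algorithm \ref{alg:grad} with input $(x_t,Z_t,\rho,\delta/(t+2)^2)$.
\State If $\|\theta_t\|\le5\rho$ and $\|c(x_t)\|\le\rho^2/(\nu L)$, leave the loop.
\State Set $\bar g_t=Z_t\theta_t\mathbf 1\{\|\theta_t\|>5\rho\}$ and $\beta_t=\min\{1,\bar c/\|c(x_t)\|\}$.
\State Set $x_{t+1}=x_t+\arg\min\big\{\bar g_t^T\Delta x+\frac L2\|\Delta x\|^2:\ \widehat G_t\Delta x=-\beta_tc(x_t)\big\}$.
\EndFor
\State Get $\theta'$ from Algorithm \ref{alg:grad} with input $(x_t,Y_t,\rho,\delta/4)$, using $(m,\min\{k,m\})$ for $(D,k)$.
\State \textbf{Output:} $\hat x=x_t$ and $\hat\lambda=-(\widehat G_t^+)^TY_t\theta'$.
\end{algorithmic}
\end{algorithm}

\section{Global Convergence Analysis}\label{sec:global}

We make three assumptions. The constants in them are known to the method, except for $\phi_{\inf}$.

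\begin{assumption}\label{ass:smooth}
The maps $\nabla f$ and $G$ are Lipschitz on $\R^d$, with constants $L_f>0$ and $L_c$. At every iterate with $\phi(x_t)\le\phi(x_0)$, we have $\|\nabla f(x_t)\|\le\Upsilon$, $G(x_t)G(x_t)^T\succeq\gamma^2I$ and $\phi(x_t)\ge\phi_{\inf}$, where $\gamma>0$.
\end{assumption}

Bounds of this kind along the iterates are customary for stochastic SQP \cite{BCRZ,Na}.

\begin{assumption}\label{ass:noise}
The uncorrupted function $F(\cdot;\xi)$ is continuously differentiable. For some $\sigma>0$ and every $y\in\R^d$, $\E[\nabla F(y;\xi)]=\nabla f(y)$ and $\Cov(\nabla F(y;\xi))\preceq\sigma^2I$.
\end{assumption}

\begin{assumption}\label{ass:corr}
Call an evaluation \emph{accurate} if $|\tF(y;\xi,\upsilon)-F(y;\xi)|\le\epsilon_f$. For all $x,h\in\R^d$, if $y\sim\N(x,s^2I)$ and one sample is evaluated at $y+h$ and $y-h$, then both evaluations are accurate with probability at least $1-\epsilon$, where $\epsilon<1/2$.
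\end{assumption}

Nothing is assumed about inaccurate values. Assumption \ref{ass:corr} covers each of the following cases.
\begin{itemize}
\item With probability $\epsilon$, a whole sample function is replaced by an arbitrary one. The decision may depend on the sample.
\item Each single evaluation fails with probability at most $\epsilon/2$, with any dependence between points through $\xi$. Every sample may then be wrong somewhere.
\item The black box always fails on a fixed set whose $\N(x,s^2I)$-measure is at most $\epsilon/2$ for all $x$.
\end{itemize}
In the first two cases the assumption holds for every $s$. The model excludes a black box that changes over time, or that knows both points of a pair when it answers one of them.

We fix $1\le k\le D$ and $\delta\in(0,1/2)$, and require
\begin{equation}\label{cond}
\frac{3\sigma\sqrt\epsilon}{c_2}\le\rho\le\Upsilon,\qquad \rho>0,\qquad s\le\frac{\bs}{L_f\sqrt d},\qquad \epsilon_f\le\zeta s\bs.
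\end{equation}
The first inequality holds whenever $\rho\ge C\sigma\sqrt\epsilon/(1-2\epsilon)^2$. For $\rho\le\sigma$ and fixed $\zeta$, the last two allow adversarial errors of order $\rho^2/(L_f\sqrt d)$ in \emph{every} evaluation, in addition to the gross errors.

\subsection{Guarantees for derivative approximations}

The first lemma replaces an arbitrary black box by a measure. It also shows that corruption cannot empty a set that carries most of the uncorrupted measure.

\begin{lemma}\label{lem:phase}
Under Assumptions \ref{ass:smooth}--\ref{ass:corr} and \eqref{cond}, formula \eqref{chi} is a phase oracle for a measure $Q$ on $\R^d$. Moreover, there is a probability measure $Q^\circ$ such that
\begin{enumerate}
\item[(a)] $\int(p-\nabla f(x))(p-\nabla f(x))^T\,Q^\circ(dp)\preceq3\bs^2I$;
\item[(b)] every Borel set $S$ with $Q^\circ(S)\ge1-\zeta^2/16$ has $Q(S)\ge\zeta^2/16$.
\end{enumerate}
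\end{lemma}
\begin{proof}See Appendix \ref{pf:phase}.\end{proof}

The next two results hold for any measure with a phase oracle. They need no moment condition.

\begin{lemma}\label{lem:est}
Let $A\succeq\alpha^2I$ and $\|H(A)\|\le\Lambda$. Then $|\widehat M(A)-M(A)|\le\eta/2$ with probability at least $1-2e^{-\ell}$. For any $v$ and any unit vector $a$, with probability at least $1-4e^{-\ell}$,
\[
|a^T(\widehat P(A,v)-P(A,v))|\le C\tau\Big(\sqrt{\frac{\ell}{\alpha^2kN}}+\sqrt{\frac{\Lambda\ell}{N}}+\frac{\ell}{\alpha N}\Big).
\]
\end{lemma}
\begin{proof}See Appendix \ref{pf:est}.\end{proof}

\begin{proposition}\label{prop:dir}
Algorithm \ref{alg:dir} makes at most $C\ell^{11}D(1+1/(\alpha^2k))$ calls and returns at most $16\ell^3$ directions. With probability at least $1-\delta$, it does not abort and its final matrix satisfies
\[
A=\alpha^2I+\sum_{v\in\mathcal V}a_vvv^T,\qquad a_v\ge0,\qquad \sum_{v\in\mathcal V}a_v\le1,\qquad \|H(A)\|\le16K.
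\]
\end{proposition}
\begin{proof}See Appendix \ref{pf:dir}.\end{proof}

Together, Lemma \ref{lem:phase} and Proposition \ref{prop:dir} give our main estimation theorem.

\begin{theorem}\label{thm:grad}
Suppose Assumptions \ref{ass:smooth}--\ref{ass:corr} and \eqref{cond} hold, and $\|\nabla f(x)\|\le\Upsilon$. With probability at least $1-\delta$, Algorithm \ref{alg:grad} returns $\theta$ with $\|\theta-Z^T\nabla f(x)\|\le\rho$. It evaluates each sample at most $2k$ times, and the number of samples is at most
\begin{equation}\label{count}
\frac{C}{\zeta^8}\Big(D+\frac{D^2\sigma^2}{k\rho^2}\Big)\log^{12}\frac{2D\Upsilon}{\zeta\rho\delta}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{pf:grad}.\end{proof}

The arithmetic cost per evaluation is $\widetilde O(dD)$ for fixed $\zeta$, and no sample is revisited.

\subsection{Global convergence}

\begin{theorem}\label{thm:global}
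Under Assumptions \ref{ass:smooth}--\ref{ass:corr} and \eqref{cond}, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Algorithm \ref{alg:sqp} stops after at most $t_{\max}=2L(\phi(x_0)-\phi_{\inf})/\rho^2$ steps, and
\[
\|\nabla f(\hat x)+G(\hat x)^T\hat\lambda\|\le8\rho,\qquad \|c(\hat x)\|\le\rho^2/(\nu L).
\]
\item[(b)] It stops after at most $1+80C_{\rm PL}\log(1+t_{\max})$ steps if the iterates satisfy
\begin{equation}\label{PL}
\phi(x_t)-\phi_{\inf}\le C_{\rm PL}\big(\res(x_t)^2/L+\nu\min\{\|c(x_t)\|,\bar c\}\big).
\end{equation}
\end{enumerate}
Each iteration uses $d+1$ evaluations of $c$ and one run of Algorithm \ref{alg:grad}. The multiplier needs one further run, in dimension $m$.
\end{theorem}
\begin{proof}See Appendix \ref{pf:global}.\end{proof}

Suppose that $c$ is affine, $x_0$ is feasible, and $f$ is $\mu_f$-strongly convex on the feasible set. Then the iterates stay feasible, and \eqref{PL} holds with $\phi_{\inf}=f(x^\star)$ and $C_{\rm PL}=L_f/(2\mu_f)$. We obtain $\|\hat x-x^\star\|\le8\rho/\mu_f$ after logarithmically many iterations. This gives the upper bound in \eqref{rate} when $L_f$ and $\mu_f$ are of order one.

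Part (a) also gives a finite-sample error bound for nonlinear problems. Let $f$ and $c$ be $C^2$, and let $(x^\star,\lambda^\star)$ be a KKT point with $\varkappa=\|\nabla^2\mathcal L(x^\star,\lambda^\star)^{-1}\|<\infty$. Take a ball centered at that point on which $\nabla^2\mathcal L$ stays within $1/(2\varkappa)$ of its value at the center. Integrating $\nabla^2\mathcal L$ along a segment shows that an output in this ball lies within $2\varkappa(8\rho+\rho^2/(\nu L))$ of $(x^\star,\lambda^\star)$.

\section{Minimax Optimality and the Necessity of Adaptive Directions}\label{sec:lower}

Both lower bounds hold for the simplest instances of \eqref{prob}:
\begin{equation}\label{quad}
c(x)=(x^{D+1},\dots,x^d),\qquad F(x;\xi)=\tfrac12\|x\|^2-X^Tx,\qquad X\in\R^D\times\{0\},\quad \Cov(X)\preceq\sigma^2I.
\end{equation}
Here $x^\star=\E X$ and $\|\nabla\mathcal L(x,\lambda)\|\ge\|x-x^\star\|$, so the bounds apply to the KKT residual as well. An \emph{$\epsilon$-instance} is a problem of this form in which $X$ is replaced by another vector with probability at most $\epsilon$. It satisfies Assumption \ref{ass:corr} with $\epsilon_f=0$ and any $s$.

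\begin{theorem}\label{thm:minimax}
Consider any method that makes at most $n_e$ objective evaluations, allocated among samples in any adaptive way. There is an $\epsilon$-instance with $\|x^\star\|\le\sigma\sqrt\epsilon+4\sigma D/\sqrt{n_e}$ on which, with probability at least $1/2$,
\[
\|\hat x-x^\star\|\ge C^{-1}\sigma\big(\sqrt\epsilon+D/\sqrt{n_e}\big).
\]
\end{theorem}
\begin{proof}See Appendix \ref{pf:minimax}.\end{proof}

The first term is classical, and it applies even if $X$ is observed in full. The second follows from a standard adaptive-sensing argument; compare \cite{ACD,DJWW}. Taking $n_e=2kn$ proves the lower bound in \eqref{rate}. The range $\epsilon<1/2$ is also optimal: at $\epsilon=1/2$, the instances $X\equiv\mu$ and $X\equiv-\mu$ can be corrupted into the same black box, for any $\mu$.

We now consider methods that do not learn their directions.

\begin{definition}
A method has \emph{fixed directions of rank $k$} if it draws subspaces $U_1,\dots,U_n$ of dimension at most $k$, independently of the data, and accesses sample $i$ only through differences of evaluations at points $y,y'$ with $y-y'\in U_i$. The points, the number of evaluations and the output may depend on all observations in any way.
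\end{definition}

The methods of \cite{Na,YeNa} have fixed directions of rank two: one direction for the gradient and one more for the Hessian. Algorithm \ref{alg:sqp} also uses only differences, so it leaves this class only through its choice of directions.

\begin{theorem}\label{thm:fixed}
Let $0<\epsilon<1/2$ and $n\ge3$, and suppose $\Xi_n\ge1$ in \eqref{Xi}. For every method with $n$ samples and fixed directions of rank $k$, there is an $\epsilon$-instance on which, with probability at least $0.45$,
\[
\|\hat x-x^\star\|\ge\|x^\star\|=C^{-1}\sigma\max\big\{\epsilon\,\Xi_n,\sqrt{\epsilon\,\Xi_n}\big\}.
\]
If $\epsilon\,\Xi_n\ge1$, the uncorrupted $X$ can be taken Gaussian.
\end{theorem}
\begin{proof}See Appendix \ref{pf:fixed}.\end{proof}

Error $O(\sigma\sqrt\epsilon)$ therefore forces $\Xi_n=O(1)$, that is,
\[
n\ge\exp\big(\Omega(\min\{\sqrt D,\,D/k\})\big).
\]
With learned directions and $\epsilon$ bounded away from $1/2$, it suffices to take $\widetilde O(D^2/\epsilon)$ samples and evaluate each twice.

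\section{Conclusion}\label{sec:concl}

We determined, up to logarithms, the minimax error of derivative-free stochastic optimization under gross errors, for every number of evaluations per sample between $2$ and $2D$. Two evaluations give the same breakdown point and the same order of bias as full gradients. The only loss is the factor $D$ in sample size that is already present for clean data. Data-independent directions lose exponentially more.

Our constants and logarithmic factors are large, and we make no claim about practical performance. The lower bounds do not address the number of iterations for nonconvex problems. Corrupted constraint values, and errors that react to the history of the method, also remain open.

\begin{thebibliography}{99}\small
\bibitem{ACD} E. Arias-Castro, E. Cand\`es and M. Davenport. On the fundamental limits of adaptive sensing. \emph{IEEE Trans. Inform. Theory}, 59, 2013.
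\bibitem{Bahmani} S. Bahmani. Nearly optimal robust mean estimation via empirical characteristic function. arXiv:2004.02287.
\bibitem{BBN} A. Berahas, R. Byrd and J. Nocedal. Derivative-free optimization of noisy functions via quasi-Newton methods. \emph{SIAM J. Optim.}, 29, 2019.
\bibitem{BCRZ} A. Berahas, F. Curtis, D. Robinson and B. Zhou. Sequential quadratic optimization for nonlinear equality constrained stochastic optimization. \emph{SIAM J. Optim.}, 31, 2021.
\bibitem{BLR} M. Blum, M. Luby and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. System Sci.}, 47, 1993.
\bibitem{Chor} K. Choromanski et al. Provably robust blackbox optimization for reinforcement learning. \emph{CoRL}, 2019.
\bibitem{DIKL} I. Diakonikolas, G. Iakovidis, D. Kane and S. Liu. Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.
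\bibitem{DKKLMS} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. \emph{FOCS}, 2016.
\bibitem{Sever} I. Diakonikolas, G. Kamath, D. Kane, J. Li, J. Steinhardt and A. Stewart. Sever: a robust meta-algorithm for stochastic optimization. \emph{ICML}, 2019.
\bibitem{DKPP} I. Diakonikolas, D. Kane, A. Pensia and T. Pittas. Streaming algorithms for high-dimensional robust statistics. arXiv:2204.12399.
\bibitem{DKS} I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem{DHL} Y. Dong, S. Hopkins and J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. \emph{NeurIPS}, 2019.
\bibitem{DJWW} J. Duchi, M. Jordan, M. Wainwright and A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. \emph{IEEE Trans. Inform. Theory}, 61, 2015.
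\bibitem{EBB} M. Egger, M. Bakshi and R. Bitar. Byzantine-resilient zero-order optimization for communication-efficient heterogeneous federated learning. arXiv:2502.00193.
\bibitem{EB} T. El Bakkali, E. M. Chayti, Q. Zhang, I. Rahali and O. Saadi. Stochastic zeroth-order optimization under heavy-tailed noise. arXiv:2605.17394.
\bibitem{Jordan} S. Jordan. Fast quantum algorithm for numerical gradient estimation. \emph{Phys. Rev. Lett.}, 95, 2005.
\bibitem{KM} E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. \emph{SIAM J. Comput.}, 22, 1993.
\bibitem{LRV} K. Lai, A. Rao and S. Vempala. Agnostic estimation of mean and covariance. \emph{FOCS}, 2016.
\bibitem{LR} F. Liu and L. Roberts. Robust estimators for stochastic model-based derivative-free optimization. arXiv:2611.31853.
\bibitem{Na} S. Na. Derivative-free sequential quadratic programming for equality-constrained stochastic optimization. arXiv:2510.22458.
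\bibitem{OBN} F. Oztoprak, R. Byrd and J. Nocedal. Constrained optimization in the presence of noise. \emph{SIAM J. Optim.}, 33, 2023.
\bibitem{PSBR} A. Prasad, A. Suggala, S. Balakrishnan and P. Ravikumar. Robust estimation via robust gradient estimation. \emph{J. R. Stat. Soc. B}, 82, 2020.
\bibitem{Spall} J. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Trans. Automat. Control}, 37, 1992.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{YeNa} J. Ye and S. Na. Online statistical inference for derivative-free constrained stochastic optimization. arXiv:2611.31687.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Preliminary Lemmas}

Besides Hoeffding's inequality for bounded variables, we use three standard bounds \cite[Chapters 2 and 5]{Ver}. For $\ell\ge1$, each holds with probability at least $1-2e^{-\ell}$.
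\begin{enumerate}
\item[(F1)] An average of $n$ independent variables, each bounded in absolute value by $\beta$ times the absolute value of a standard normal, is within $C\beta\sqrt{\ell/n}$ of its mean.
\item[(F2)] An average of $n$ independent variables, each bounded by $\beta$ and with second moment at most $V$, is within $C(\sqrt{V\ell/n}+\beta\ell/n)$ of its mean.
\item[(F3)] The projection of a uniform unit vector in $\R^D$ onto a fixed subspace of dimension at most $k$ has norm at most $C\sqrt{(k+\ell)/D}$.
\end{enumerate}

The next lemma shows that a power iteration still grows when its matrix decreases between steps.

\begin{lemma}\label{lem:prod}
If $H_1\succeq\dots\succeq H_q\succeq0$, then $\|H_q\cdots H_1\|\ge\|H_q\|^q$.
\end{lemma}
\begin{proof}
Assume $h=\|H_q\|>0$. Let $y_q$ be a unit top eigenvector of $H_q$, and let $y_{j-1}=H_jy_j$. We show by downward induction that $y_j\ne0$ and $y_j^TH_jy_j\ge h\|y_j\|^2$. Suppose this holds for $j$. Cauchy--Schwarz gives $\|y_{j-1}\|\ge h\|y_j\|$. It also shows that the numbers $m_i=y_j^TH_j^iy_j$ satisfy $m_3/m_2\ge m_2/m_1\ge m_1/m_0\ge h$. Hence, for $j\ge2$,
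\[
y_{j-1}^TH_{j-1}y_{j-1}\ge m_3\ge hm_2=h\|y_{j-1}\|^2.
\]
Thus $\|H_1\cdots H_q\|\ge\|y_0\|\ge h^q$, and transposing proves the claim.
\end{proof}

\begin{lemma}\label{lem:match}
There is a universal $C_1$ with the following property. For $a>0$ and $\epsilon'\in(0,1]$, there are probability measures $\pi_\pm\ge(1-\epsilon')\delta_{\pm a}$ on $\R$ such that, whenever $\Omega\ge1$ and $0\le r\le\epsilon'/(C_1a\Omega)$, the two mixtures $\int\N(rt,1)\,\pi_\pm(dt)$ are within $C_1e^{-\Omega^2/4}$ in total variation.
\end{lemma}
\begin{proof}
Fix a real even Schwartz function $\psi$ whose transform $\hat\psi(\omega)=\int e^{\ii\omega t}\psi(t)dt$ equals one on $[-1,1]$. Write $\psi_h(t)=h\psi(ht)$ and take $h=\epsilon'/(a\|\psi'\|_1)$. The function $\varrho=(\delta_a-\delta_{-a})*\psi_h$ has integral zero, and $\|\varrho\|_1\le2ah\|\psi'\|_1=2\epsilon'$. So its positive and negative parts $\varrho_+,\varrho_-$ have a common mass $\beta\le\epsilon'$. Put
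\[
\pi_+=\frac{\delta_a+\varrho_-}{1+\beta},\qquad \pi_-=\frac{\delta_{-a}+\varrho_+}{1+\beta},\qquad\text{so that}\quad \pi_+-\pi_-=\frac{(\delta_a-\delta_{-a})*(\delta_0-\psi_h)}{1+\beta}.
\]
The case $r=0$ is trivial. For $r>0$, rescaling shows that the total variation distance is at most $\|g\|_1$, where $g=\varphi-\psi_{h/r}*\varphi$ and $\varphi$ is the standard normal density. If $C_1\ge\|\psi'\|_1$, then $h/r\ge\Omega$, so $\hat g(\omega)=(1-\hat\psi(r\omega/h))e^{-\omega^2/2}$ vanishes on $[-\Omega,\Omega]$. Cauchy--Schwarz and Plancherel's theorem give $\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)\le Ce^{-\Omega^2/4}$.
\end{proof}

\section{Proofs of Section \ref{sec:global}}

\subsection{Proof of Lemma \ref{lem:phase}}\label{pf:phase}

We first check that
\begin{equation}\label{Beps}
B\epsilon\le(1-\zeta)/2.
\end{equation}
For $B=1$ this follows from $\zeta\le1-2\epsilon$. For $B>1$ we have $B\le2\sigma^2/(c_2\rho)^2$, and \eqref{cond} gives $B\epsilon\le2/9\le(1-\zeta)/2$.

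Let $\xi$ denote the whole batch, and let $\omega$ be the square root of the density of $\N(x,s^2I)$. Define
\[
\Psi(y)=\omega(y)\,\E\big[e^{\ii\tF_B(y)/b}\mid\xi\big],\qquad \Psi^\circ(y)=\omega(y)\,e^{\ii F_B(y)/b}.
\]
Then $\|\Psi\|_2\le1=\|\Psi^\circ\|_2$. Let $\mathcal F$ be the unitary Fourier transform with kernel $(2\pi)^{-d/2}e^{-\ii z^Ty}$. Let $Q_\xi$ and $Q_\xi^\circ$ be the images of $|\mathcal F\Psi(z)|^2dz$ and $|\mathcal F\Psi^\circ(z)|^2dz$ under $z\mapsto bz$. Put $Q=\E Q_\xi$ and $Q^\circ=\E Q^\circ_\xi$.

We have $\omega(y+bu/2)\,\omega(y-bu/2)=\omega(y)^2\exp(-b^2\|u\|^2/(8s^2))$. The two evaluations in \eqref{chi} are independent given $(\xi,y)$. Hence Plancherel's theorem yields
\[
\E[\chi(u)\mid\xi]=\int\Psi(y+bu/2)\,\overline{\Psi(y-bu/2)}\,dy=\int e^{\ii u^Tp}\,Q_\xi(dp).
\]
Different pairs are independent given $\xi$, so $\chi$ is a phase oracle for $Q$.

For (a), let $a$ be a unit vector. With $y\sim\N(x,s^2I)$,
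\[
\E\big(a^T(\nabla F_B(y)-\nabla f(x))\big)^2\le\bs^2+L_f^2s^2d\le2\bs^2.
\]
In particular, $\nabla\Psi^\circ\in L^2$ almost surely. By Plancherel's theorem,
\begin{align*}
\int\big(a^T(p-\nabla f(x))\big)^2Q_\xi^\circ(dp)&=\big\|(-\ii b\,\partial_a-a^T\nabla f(x))\Psi^\circ\big\|_2^2\\
&=\big\|a^T(\nabla F_B-\nabla f(x))\,\omega\big\|_2^2+b^2\|\partial_a\omega\|_2^2.
\end{align*}
The last term equals $b^2/(4s^2)=\bs^2/4$. Taking expectations proves (a).

For (b), apply Assumption \ref{ass:corr} with $h=0$, a union bound and \eqref{Beps}. They give $|\tF_B(y)-F_B(y)|\le\epsilon_f$ with probability at least $(1+\zeta)/2$. Therefore
\[
\re\E\int\Psi\overline{\Psi^\circ}=\E\cos\frac{\tF_B(y)-F_B(y)}b\ge\zeta-\frac{\epsilon_f^2}{2b^2}\ge\frac\zeta2.
\]
The left side is at most $\E\int|\mathcal F\Psi||\mathcal F\Psi^\circ|$. Split this integral according to whether $bz\in S$, and apply Cauchy--Schwarz to each part. We obtain $\zeta/2\le\sqrt{Q(S)}+\sqrt{Q^\circ(S^c)}$, which proves (b). \qed

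\subsection{Proof of Lemma \ref{lem:est}}\label{pf:est}

For $u\sim\N(0,A)$ we have $\E e^{\ii u^Tp}=w_A(p)$. So $\E\re\chi(u)=M(A)$, and Hoeffding's inequality gives the first claim.

For the second, Gaussian integration by parts and the Fourier series of the triangle wave give
\[
\E\big[z\,e^{\ii(\alpha z+z')^Tp}\big]=\ii\alpha p\,w_A(p),\qquad
\E\sin(Jt)=\frac8{\pi^2}\sum_{j\ge0}\frac{(-1)^j\sin((2j+1)t)}{(2j+1)^2}=\frac2\pi\tri(t).
\]
Hence the inner product of $a$ with \eqref{Phat} has conditional mean
\[
Y_\xi=\int(a^Tp)\,\tau\tri(v^Tp/\tau)\,w_A(p)\,Q_\xi(dp),\qquad\text{and}\quad \E Y_\xi=a^TP(A,v).
\]
Given the $N$ values of $\xi$, the $kN$ summands are independent, and each is bounded by $\pi\tau|a^Tz|/(2\alpha)$. By (F1), their average is within $C\tau\sqrt{\ell/(\alpha^2kN)}$ of the average of the $Y_\xi$.

Since $\|p\|w_A(p)\le1/\alpha$, we have $|Y_\xi|\le\pi\tau/(2\alpha)$. Cauchy--Schwarz gives $\E Y_\xi^2\le(\pi\tau/2)^2a^TH(A)a\le(\pi\tau/2)^2\Lambda$. Applying (F2) to the $Y_\xi$ gives the other two terms. \qed

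\subsection{Proof of Proposition \ref{prop:dir}}\label{pf:dir}

There are at most $T$ steps. For large $C_0$ we have $q\le\ell$, $T\le\ell^2$ and $\tau\le66\ell^2$. The probes use at most $16\ell TqN$ calls, and there are at most $4T$ mass estimates. This proves the bounds on the numbers of calls and directions.

Within an epoch, write $H_j=H(A_j)$ and define
\[
\Gamma_1=\frac I{2D},\qquad \Gamma_{j+1}=\frac{H_j\Gamma_jH_j}{\kappa^2}+\frac I{2D},\qquad \|p\|_j^2=p^T\Gamma_jp,\qquad \mathcal B_j=\Big\{p:\ p^TV_jp<\frac{\|p\|_j^2}{64}\Big\}.
\]
Thus $\Gamma_j$ is the covariance that a probe would have if all products were exact. Call step $j$ \emph{good} if $\tr V_j\le4$, $Q(\mathcal B_j)\le e^{-\ell}$, and all its mass estimates have error at most $\eta/2$. We will use repeatedly that
\begin{equation}\label{radial}
\|p\|^2e^{-\alpha^2\|p\|^2/2}\le\alpha^{-2}.
\end{equation}

\smallskip\noindent$\bullet$ \textbf{Consequences of good steps.} Suppose all steps so far are good. An increment that does not end its step lowers $M(A)$ by more than $8\eta=1/T$. Since $M(A)\in[0,1]$ never increases, there are fewer than $T$ such increments. So there are fewer than $2T$ increments in all, the algorithm does not abort, and $\tr(A-\alpha^2I)\le2T\cdot4\eta=1$.

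We claim that $\|H(A)\|\le\Lambda$ each time the while-condition is tested. Initially this follows from \eqref{radial}. Suppose it holds at the start of an epoch. Since $A$ only increases, $\Lambda I\succeq H_1\succeq H_2\succeq\cdots$. The stopping rule of step $j$ and the inequality $e^t-1\ge t$ give
\[
10\eta\ge M(A_j-\eta V_j)-M(A_j)=\int w_{A_j}\big(e^{\eta p^TV_jp/2}-1\big)dQ\ge\frac\eta2\langle H_j,V_j\rangle.
\]
Suppose $\tr\Gamma_j\le1$. Splitting the integral $\langle H_j,\Gamma_j\rangle=\int\|p\|_j^2w_{A_j}dQ$ over $\mathcal B_j$ and its complement gives
\[
\langle H_j,\Gamma_j\rangle\le64\cdot20+\alpha^{-2}e^{-\ell}\le K,\qquad\text{and so}\quad \tr\Gamma_{j+1}\le\frac{\Lambda K}{\kappa^2}+\frac12=1.
\]
By induction, $\tr\Gamma_{j+1}\le1$ after each good step. At the end of the epoch, Lemma \ref{lem:prod} yields
\[
1\ge\tr\Gamma_{q+1}\ge\frac{\|H_q\cdots H_1\|^2}{2D\kappa^{2q}}\ge\frac1{2D}\Big(\frac{\|H_q\|}{\kappa}\Big)^{2q}.
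\]
Since $2D\le2^q$ and $\Lambda\ge16K$, we get $\|H_q\|^2\le2\kappa^2=4K\Lambda\le\Lambda^2/4$. This proves the claim. The conclusion of the proposition therefore holds if every step is good.

\smallskip\noindent$\bullet$ \textbf{Accuracy of one probe.} Condition on the history before step $j$ of some epoch, and suppose all earlier steps were good. Then $A_i,V_i,\mathcal B_i$ for $i<j$ are fixed. So are $\Gamma_1,\dots,\Gamma_j$, and their traces are at most one. A new probe uses fresh randomness. Couple it with the exact recursion
\[
\tilde v_1=g_1,\qquad \tilde v_{i+1}=H_i\tilde v_i/\kappa+g_{i+1},
\]
so that $\tilde v_i\sim\N(0,\Gamma_i)$. We show that, for every fixed $p$,
\begin{equation}\label{probe}
\PP\big(|p^T(v_j-\tilde v_j)|>\|p\|_j/4\big)\le e^{-\ell/2}.
\end{equation}

Put $\iota=1/(8q\sqrt{2D})$. The error of the $i$th product splits into a sampling part and a clipping part:
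\[
e_i=\big(\widehat P(A_i,v_i)-P(A_i,v_i)\big)/\kappa,\qquad r_i=\big(P(A_i,v_i)-H_iv_i\big)/\kappa.
\]
By \eqref{par1} and $k\le D$, the ratio $N/(C_0\ell^7)$ is at least each of $D$, $D/(\alpha^2k)$ and $\sqrt D/\alpha$. The bound in Lemma \ref{lem:est} is thus at most $C\sqrt\Lambda/(\ell\sqrt{C_0D})$, which is at most $\kappa\iota$ for large $C_0$. Conditioning on $v_i$, we obtain for every fixed vector $a$
\begin{equation}\label{noise}
\PP(|a^Te_i|>\iota\|a\|)\le4e^{-\ell}.
\end{equation}

For $i\le j$, let $\mathcal E_i$ be the event that $\|r_l\|\le\iota$ for all $l<i$. Write $\Pi_l=H_{i-1}\cdots H_l/\kappa^{i-l}$, with $\Pi_i=I$. Then
\[
v_i-\tilde v_i=\sum_{l<i}\Pi_{l+1}(e_l+r_l),\qquad \|p\|_i^2=\frac1{2D}\sum_{l\le i}\|\Pi_l^Tp\|^2.
\]
Apply \eqref{noise} to each $e_l$ with $a=\Pi_{l+1}^Tp$, and note that $2\iota\|a\|\le\|p\|_i/(4q)$. This gives
\begin{equation}\label{p1}
\PP\big(\mathcal E_i,\ |p^T(v_i-\tilde v_i)|>\|p\|_i/4\big)\le4qe^{-\ell}.
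\end{equation}
Adding the Gaussian tail bound for $p^T\tilde v_i$, and then letting $p$ range over the coordinate vectors, gives
\begin{equation}\label{p2}
\PP\big(\mathcal E_i,\ |p^Tv_i|>2\sqrt\ell\,\|p\|_i\big)\le6qe^{-\ell},\qquad \PP\big(\mathcal E_i,\ \|v_i\|>2\sqrt\ell\big)\le6qDe^{-\ell}.
\end{equation}

Next we bound $r_i$ for $i<j$. We have $|\tau\tri(t/\tau)-t|\le2|t|\mathbf 1\{|t|>\tau\}$, $\kappa\ge1$ and $A_i\succeq\alpha^2I+\eta V_i$. By \eqref{radial},
\[
\|r_i\|\le2\alpha^{-2}\|v_i\|\,I_i,\qquad I_i=\int e^{-\eta p^TV_ip/2}\,\mathbf 1\{|p^Tv_i|>\tau\}\,Q(dp).
\]
Take $p\notin\mathcal B_i$. If $\|p\|_i^2\ge128\ell/\eta$, the exponential factor is at most $e^{-\ell}$. Otherwise $2\sqrt\ell\|p\|_i\le\tau$, and \eqref{p2} applies. Since step $i$ was good, Fubini's theorem gives
\[
\E[I_i\mathbf 1_{\mathcal E_i}]\le Q(\mathcal B_i)+6qe^{-\ell}\le7qe^{-\ell}.
\]
By \eqref{p2} and Markov's inequality,
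\[
\PP(\mathcal E_i\setminus\mathcal E_{i+1})\le\big(6qD+28q\sqrt\ell\,\alpha^{-2}\iota^{-1}\big)e^{-\ell}.
\]
The event $\mathcal E_1$ is certain. Summing over $i<j$ and adding \eqref{p1} bounds the probability in \eqref{probe} by $C\ell^4D\alpha^{-2}e^{-\ell}$. This is at most $e^{-\ell/2}$ for large $C_0$.

\smallskip\noindent$\bullet$ \textbf{Probability of a good step.} Under the same conditioning, the $16\ell$ probes of step $j$ are independent. A standard normal exceeds $1/2$ in absolute value with probability above $0.61$. So \eqref{probe} shows that each probe has $|p^Tv_j|\ge\|p\|_j/4$ with probability at least $1/2$. By Hoeffding's inequality, at least a quarter of the probes do so, except with probability $e^{-2\ell}$. In that case $p\notin\mathcal B_j$. Hence $\E Q(\mathcal B_j)\le e^{-2\ell}$, and $Q(\mathcal B_j)\le e^{-\ell}$ except with probability $e^{-\ell}$.

Applying \eqref{probe} to the coordinate vectors shows that all probes satisfy $\|v_j-\tilde v_j\|\le1/4$, except with probability $16\ell De^{-\ell/2}$. Also, $\tr\Gamma_j\le1$ implies $\E\exp(\|\tilde v_j\|^2/4)=\det(I-\Gamma_j/2)^{-1/2}\le e^{1/2}$. So the average of $\|\tilde v_j\|^2$ over the probes exceeds $3$ with probability at most $e^{-4\ell}$. Outside these events, $\tr V_j\le(\sqrt3+1/4)^2<4$.

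Each mass estimate fails with conditional probability at most $2e^{-\ell}$. A union bound over the first step that is not good gives a total failure probability of at most $C\ell^3De^{-\ell/2}\le\delta$. \qed

\subsection{Proof of Theorem \ref{thm:grad}}\label{pf:grad}

Let $\mu=Z^T\nabla f(x)$. In every round $R>\rho$, so \eqref{par2} gives
\begin{equation}\label{small}
\bs\le\zeta W/30,\qquad \alpha\bs\sqrt D\le\zeta W/30,\qquad \alpha R\le W.
\end{equation}

\smallskip\noindent$\bullet$ \textbf{The medians are accurate.} For a unit vector $v$, the uncorrupted difference quotient is $\int_{-1/2}^{1/2}v^TZ^T\nabla F_B(y+tsZv)\,dt$. By Jensen's inequality, its mean squared distance from $v^T\mu$ is at most $\bs^2+L_f^2s^2(d+1/4)\le3\bs^2$. So it is within $W/8$ of $v^T\mu$, except with probability $192\bs^2/W^2\le\zeta/4$.

By \eqref{Beps}, all evaluations in the quotient are accurate with probability at least $(1+\zeta)/2$. They then change it by at most $2\epsilon_f/s\le W/8$. The observed quotient is thus within $W/4$ of $v^T\mu$ with probability at least $1/2+\zeta/4$. By Hoeffding's inequality,
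\begin{equation}\label{med}
|m_v-v^T\mu|\le W/4\quad\text{for all }v\in\mathcal V,
\end{equation}
except with conditional probability $16\ell^3e^{-\ell}\le\delta'$. By the choice of $\delta'$, with probability at least $1-\delta$, both \eqref{med} and the conclusion of Proposition \ref{prop:dir} hold in every round. We work on this event.

\smallskip\noindent$\bullet$ \textbf{A useful direction is found.} Put $\Delta=\mu-\theta$ and suppose $R/2<\|\Delta\|\le R$. We claim that $|v^T\Delta|>W$ for some $v\in\mathcal V$. Suppose not. The final matrix $A$ of Algorithm \ref{alg:dir} then satisfies $\Delta^TA\Delta\le\alpha^2R^2+W^2\le2W^2$. Let $a=\Delta/\|\Delta\|$ and
\[
S=\big\{p\in\R^d:\ \|A^{1/2}(Z^Tp-\mu)\|\le W,\ \ |a^T(Z^Tp-\mu)|\le W\big\}.
\]
Lemma \ref{lem:phase}(a), Markov's inequality and \eqref{small} give
\[
Q^\circ(S^c)\le3\bs^2(\tr A+1)/W^2\le3\bs^2(\alpha^2D+2)/W^2\le\zeta^2/100.
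\]
Hence $Q(S)\ge\zeta^2/16$ by Lemma \ref{lem:phase}(b).

The oracle passed to Algorithm \ref{alg:dir} is a phase oracle for the image of $Q$ under $p\mapsto p'=(Z^Tp-\theta)/W$. For $p\in S$ we have $\|A^{1/2}p'\|\le1+\sqrt2$, so $w_A(p')\ge e^{-3}$. We also have $a^Tp'\ge R/(2W)-1\ge1/(4c_1)$. Therefore
\[
a^TH(A)a\ge\frac{\zeta^2}{16}\cdot\frac{e^{-3}}{16c_1^2}>70000>16K.
\]
This contradicts Proposition \ref{prop:dir} and proves the claim.

\smallskip\noindent$\bullet$ \textbf{Progress.} By \eqref{med}, any direction used for an update has $|v^T\Delta|\ge W/2$. The update changes $\|\Delta\|^2$ by
\[
(m_v-v^T\mu)^2-(v^T\Delta)^2\le-3W^2/16.
\]
So $\|\Delta\|$ never increases. By the claim and \eqref{med}, an update occurs in every round with $R/2<\|\Delta\|\le R$. Thus $\lceil4/c_1^2\rceil$ rounds take $\|\Delta\|$ from at most $R$ to at most $R/2$. Initially $\|\Delta\|\le\Upsilon$, so on termination $\|\Delta\|\le\rho$.

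\smallskip\noindent$\bullet$ \textbf{Sample size.} We have $\alpha^{-2}\le c_1^{-2}+D\bs^2/(c_2\rho)^2$, $B\bs^2=\sigma^2$, $B\le1+\sigma^2/(c_2\rho)^2$ and $k\le D$. Hence
\[
BD\Big(1+\frac1{\alpha^2k}\Big)\le\frac{C}{\zeta^6}\Big(D+\frac{D^2\sigma^2}{k\rho^2}\Big).
\]
By Proposition \ref{prop:dir}, Algorithm \ref{alg:dir} uses at most $C\ell^{11}$ times this many samples per round. The medians use at most $CB\ell^4/\zeta^2$. There are at most $C\zeta^{-2}\log(2\Upsilon/\rho)$ rounds, and $\ell\le C\log(2D\Upsilon/(\zeta\rho\delta))$. This proves \eqref{count}. \qed

\subsection{Proof of Theorem \ref{thm:global}}\label{pf:global}

The failure probabilities passed to Algorithm \ref{alg:grad} sum to less than $\delta$. We show below that a successful run at $x_t$ gives $\phi(x_{t+1})\le\phi(x_t)$. So Assumption \ref{ass:smooth} and Theorem \ref{thm:grad} apply at each iterate up to the first failure. With probability at least $1-\delta$, every run therefore has error at most $\rho$. We work on this event, and omit the index $t$ where no confusion arises.

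The forward differences satisfy $\|\widehat G-G\|\le L_c\rho/(2L)\le\rho/\nu\le\gamma/12$. Hence $\widehat G$ has full row rank and $\|\widehat G^+\|\le2/\gamma$. The step is $\Delta x=u+v$, with orthogonal components $u=-\bar g/L$ and $v=-\beta\widehat G^+c$. They satisfy $\|v\|\le2\beta\|c\|/\gamma\le2\Upsilon/L$ and $\|c+G\Delta x\|\le(1-\beta)\|c\|+(\rho/\nu)\|\Delta x\|$. By the Lipschitz conditions,
\[
\phi(x_{t+1})-\phi(x_t)\le\Big[\nabla f^Tu+\rho\|u\|+\frac L2\|u\|^2\Big]+\Big[\Big(\Upsilon+\rho+\frac L2\|v\|\Big)\|v\|-\nu\beta\|c\|\Big].
\]
The second bracket is at most $(6\Upsilon/\gamma-\nu)\beta\|c\|=-\nu\beta\|c\|/2$. The first is zero if $\|\theta\|\le5\rho$. Otherwise it is at most $(2\rho\|\theta\|-\|\theta\|^2/2)/L\le-\|\theta\|^2/(10L)$. Thus
\begin{equation}\label{dec}
\phi(x_t)-\phi(x_{t+1})\ge\frac{\|\theta\|^2}{10L}\mathbf 1\{\|\theta\|>5\rho\}+\frac\nu2\min\{\|c\|,\bar c\}.
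\end{equation}
Since $\nu\bar c=12\Upsilon^2/L\ge\rho^2/L$, the right side is at least $\rho^2/(2L)$ whenever the stopping test fails. So there are at most $t_{\max}$ steps.

At termination, $\|Z^T\nabla f\|\le6\rho$, $\widehat G^T\hat\lambda=-Y\theta'$ and $\|\hat\lambda\|\le4\Upsilon/\gamma$. Therefore
\[
\|\nabla f+G^T\hat\lambda\|\le\|Z^T\nabla f\|+\|Y^T\nabla f-\theta'\|+(\rho/\nu)\|\hat\lambda\|\le8\rho,
\]
which proves (a).

For (b), the multiplier $-(\widehat G^+)^T\nabla f$ shows that $\res(x_t)\le\|Z^T\nabla f\|+\rho/6\le\|\theta\|+7\rho/6$. Suppose a step is taken. If $\|\theta\|>5\rho$, then $\res(x_t)^2\le1.6\|\theta\|^2$. If not, then $\res(x_t)^2/L\le39\rho^2/L\le39\nu\min\{\|c\|,\bar c\}$. In both cases, \eqref{dec} and \eqref{PL} give
\[
\phi(x_t)-\phi(x_{t+1})\ge\frac1{80}\Big(\frac{\res(x_t)^2}L+\nu\min\{\|c\|,\bar c\}\Big)\ge\frac{\phi(x_t)-\phi_{\inf}}{80C_{\rm PL}}.
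\]
The gap $\phi(x_t)-\phi_{\inf}$ thus decreases geometrically. It is at least $\rho^2/(2L)$ whenever a step is taken, and (b) follows. \qed

\section{Proofs of Section \ref{sec:lower}}

We identify $\R^D\times\{0\}$ with $\R^D$.

\subsection{Proof of Theorem \ref{thm:minimax}}\label{pf:minimax}

It suffices to prove each of the two terms separately. For the first, assume $\epsilon>0$ and fix a unit vector $v$. Compare $X\equiv0$ with the instance in which $X=\sigma v/\sqrt\epsilon$ with probability $\epsilon$ and $X=0$ otherwise. The second instance can be corrupted into the first. Their solutions are $\sigma\sqrt\epsilon$ apart. So on one of them the error is at least $\sigma\sqrt\epsilon/2$ with probability at least $1/2$.

For the second term, take $X\sim\N(\mu,\sigma^2I)$ without corruption, and draw $\mu\sim\N(0,(\sigma^2D/n_e)I)$. An evaluation reveals one linear functional of one sample. Orthogonalize this functional against those already observed on the same sample. The evaluation is then either redundant or equivalent to observing $u^T\mu+\sigma g$, where $u$ is a unit vector determined by the past and $g$ is a fresh standard normal. So the posterior of $\mu$ is Gaussian, with precision matrix
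\[
\frac{n_e}{\sigma^2D}I+\frac1{\sigma^2}\sum uu^T.
\]
Its trace is at most $2n_e/\sigma^2$. Hence the posterior covariance has at least $j=\lceil D/2\rceil$ eigenvalues of size at least $\sigma^2D/(4n_e)$.

A shift can only increase the absolute value of a centered normal in the stochastic order. So, given the observations, $\|\hat x-\mu\|^2$ stochastically dominates $\sigma^2D\chi_j^2/(4n_e)$. Chernoff's bound gives $\PP(\chi_j^2\le j/400)\le(e/400)^{j/2}<1/10$. Markov's inequality gives $\PP(\|\mu\|>4\sigma D/\sqrt{n_e})\le1/16$. Therefore some $\mu$ with $\|\mu\|\le4\sigma D/\sqrt{n_e}$ has error at least $\sigma D/(60\sqrt{n_e})$ with probability at least $1/2$. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}\label{pf:fixed}

We hide a one-dimensional pair of distributions along a random direction, as in \cite{DKS}. The pair matches low frequencies rather than moments; Fourier constructions are used for a different contamination model in \cite{DIKL}.

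Let $\varpi=\min\{1,\epsilon\,\Xi_n\}$, so that $\epsilon'=\epsilon/\varpi\le1$. Let $a=c_3\epsilon'\Xi_n$, where $c_3\le1$ is a small universal constant. Take $\pi_\pm$ from Lemma \ref{lem:match}. For a unit vector $v\in\R^D$, define uncorrupted and corrupted laws
\[
\mathcal P_\pm=(1-\varpi)\delta_0+\varpi\,\N(\pm av,I),\qquad \widetilde{\mathcal P}_\pm=(1-\varpi)\delta_0+\varpi\int\N(tv,I)\,\pi_\pm(dt).
\]
A draw from $\widetilde{\mathcal P}_\pm$ is obtained by replacing a draw from $\mathcal P_\pm$ with probability at most $\varpi\epsilon'=\epsilon$. The covariance of $\mathcal P_\pm$ is $\varpi I+\varpi(1-\varpi)a^2vv^T$. This is at most $2\varpi I$, because $a=c_3$ whenever $\varpi<1$. Multiplying all vectors by $\sigma/\sqrt{2\varpi}$ gives two $\epsilon$-instances with solutions
\[
x^\star_\pm=\pm\frac{\sigma\varpi a}{\sqrt{2\varpi}}\,v=\pm\frac{c_3\sigma}{\sqrt2}\max\big\{\epsilon\,\Xi_n,\sqrt{\epsilon\,\Xi_n}\big\}\,v.
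\]
They are Gaussian before corruption when $\varpi=1$.

Let $U_i'$ be the projection of $U_i$ onto $\R^D$, and let $\Pi_i$ be the orthogonal projector onto $U_i'$. Write $X_i$ for the $i$th sample after corruption. Every permitted difference is a known function of $\Pi_iX_i$. So the output is a function of the method's random seed, which determines the $U_i$, and of $\Pi_1X_1,\dots,\Pi_nX_n$.

Apply (F3) with $\ell=\log(40n)$ to a uniform $v$, and take a union bound over $i$. By Fubini's theorem, there is a fixed $v$ for which, with probability at least $0.95$ over the seed,
\[
r_i:=\|\Pi_iv\|\le C_2\sqrt{\frac{k+\log n}D}=\frac{C_2}{\Xi_n\sqrt{\log n}}\qquad\text{for all }i\le n,
\]
where $C_2$ is universal.

Fix such a seed. Before rescaling, the two laws of $\Pi_iX_i$ share the component $(1-\varpi)\delta_0$. In the remaining component they differ only in the coordinate along $\Pi_iv$. That coordinate is independent of the others and has law $\int\N(r_it,1)\,\pi_\pm(dt)$. Lemma \ref{lem:match} applies with $\Omega=\sqrt{\log n}/(c_3C_1C_2)$. For small enough $c_3$, we have $\Omega\ge1$ and $nC_1e^{-\Omega^2/4}\le0.05$ for all $n\ge3$.

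The two laws of the output are therefore within $0.1$ in total variation. The open balls of radius $\|x^\star_\pm\|$ around $x^\star_+$ and $x^\star_-$ are disjoint. So under one of the two instances, the output misses the ball around its solution with probability at least $0.45$. \qed

\end{document}
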